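\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Rst}{\overline{\rm Reach}_{\rm st}}
\newcommand{\Rall}{\overline{\rm Reach}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{Sharp thresholds for small-time control under decoherence,\\ and the case of a rotating molecule}
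\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chambrion and Pozzoli \cite{CP} showed that three electric fields can imprint any phase on the wave function of a rotating linear molecule, approximately and in arbitrarily small time. Their motivation was to act before decoherence does. We ask whether fast controls really escape decoherence. To a bilinear Schr\"odinger equation on a closed connected Riemannian manifold, with saturating potentials, we add control-independent Lindblad operators of order $a>0$ satisfying a non-degeneracy condition. We determine the pure states that are approximately reachable in small time from a pure state $\psi_0$. If $a<1/2$, all of them are. If $1/2\le a<1$, they are exactly the states with the same modulus as $\psi_0$. If $a\ge1$, and non-constant combinations of the potentials have negligible critical sets, they are only the states produced by a single impulse of the controls. For $a\geq 1/2$ we also bound the error of every control from below, in terms of its duration and of the decoherence rate. For the molecule, rotational diffusion ($a=1$) and spontaneous emission ($a=3/2$) fall in the third regime, however weak they are.
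\end{abstract}

\section{Introduction}

\subsection{The model}
Let $(M,g)$ be a closed connected Riemannian manifold of positive dimension, with gradient $\nabla$ and Laplace--Beltrami operator $\Delta$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the scalar product (antilinear on the left) of $L^2=L^2(M,\mathbb{C})$. We denote by $\Sp$ its unit sphere, and set $\|\psi\|_{H^s}=\|(1-\Delta)^{s/2}\psi\|$. Given $V\in L^\infty(M,\R)$ and $W_1,\dots,W_m\in C^\infty(M,\R)$, let
$$H_u=-\Delta+V+\sum_{j=1}^m u_jW_j,\qquad u\in\R^m .$$
We study the Lindblad equation
\begin{equation}\label{eq:lindblad}
\dot\rho=-i[H_{u(t)},\rho]+\gamma\sum_k\Big(L_k\rho L_k^*-\tfrac12L_k^*L_k\rho-\tfrac12\rho L_k^*L_k\Big).
\end{equation}
Here $\rho$ is a density operator, $u\in L^1([0,T],\R^m)$ is the control, $\gamma>0$ is the decoherence rate, and the finitely or countably many operators $L_k$ describe the environment. Solutions are understood in the weak sense of Appendix \ref{app:solutions}. Our lower bounds hold for every solution, and the controls we construct work for every solution.

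The $L_k$ are unbounded, so that states of high energy decohere faster. We set
$$q(\psi)=\sum_k\|L_k\psi\|^2,\qquad \Var(\psi)=\sum_k\big\|L_k\psi-\langle\psi,L_k\psi\rangle\psi\big\|^2\quad(\psi\in\Sp).$$
The quantity $2\gamma\Var(\psi)$ is the initial rate at which the state $\proj{\psi}$ loses purity (cf.\ \cite{ZHP}).

\begin{definition}\label{def:order}
A family $(L_k)$ of operators on $C^\infty(M,\mathbb{C})$, with formal adjoints $L_k^*$, has \emph{order} $a>0$ if
\begin{equation}\label{eq:order}
\sum_k\big(\|L_k\psi\|^2+\|L_k^*\psi\|^2\big)\le C\|\psi\|_{H^a}^2
\end{equation}
and $q(\psi)=\langle\psi,Q\psi\rangle$ for an elliptic pseudodifferential operator $Q$ of order $2a$. The family is \emph{non-degenerate} if moreover
$$\liminf_{n\to\infty}\frac{\Var(\psi_n)}{\|\psi_n\|^2_{H^a}}>0$$
for every sequence $\psi_n\in\Sp\cap H^a$ such that $\|\psi_n\|_{H^a}\to\infty$ and the densities $|\psi_n|^2$ converge weakly to an absolutely continuous measure. A \emph{dark state} is a common eigenvector in $\Sp\cap H^a$ of all the $L_k$.
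\end{definition}

Non-degeneracy says that a state of high energy can hide from the environment only by concentrating in space. For finitely many pseudodifferential operators it follows from a condition on their principal symbols (Proposition \ref{prop:symbol}).

Our main example is the rigid linear molecule in three orthogonal electric fields:
\begin{equation}\label{eq:S2}
M=S^2\subset\R^3,\qquad H_u=-\Delta+u_1x_1+u_2x_2+u_3x_3 .
\end{equation}
Let $Y^j_l$ be the spherical harmonics and $P_j$ the projector onto those of degree $j$. We consider three environments, where $k=1,2,3$ and $\nabla$ is seen as a vector of $\R^3$.
\begin{itemize}
\item[(D)] \emph{Decay of order $a$}: $L_{k,j}=j^aP_{j-1}x_kP_j$, $j\ge1$. The level $j$ decays at the rate $\gamma j^{2a+1}/(2j+1)$. For $a=3/2$ these are the Einstein coefficients of the molecule, and \eqref{eq:lindblad} is the usual master equation for spontaneous emission \cite{BrP}.
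\item[(R)] \emph{Random rotations}, or diffusion of the orientation: $L_k=-i(x\times\nabla)_k$.
\item[(F)] \emph{Friction and diffusion of the angular momentum}: $L_k=x_k+\kappa\nabla_k$ with $\kappa\in\R\setminus\{0\}$, as in \cite{SSH}.
\end{itemize}

\subsection{Small-time approximate controllability}
The error of a state $\rho\ge0$, $\tr\rho\le1$, with respect to a target $\psi\in\Sp$ is $\err(\rho,\psi)=1-\langle\psi,\rho\psi\rangle$. It tends to zero if and only if $\rho\to\proj{\psi}$ in trace norm.

\begin{definition}
For $\psi_0,\psi_1\in\Sp$, let $\mathcal{E}_\gamma(T;\psi_0,\psi_1)$ be the infimum of $\err(\rho(T'),\psi_1)$ over all $T'\in(0,T]$, all controls, and all solutions of \eqref{eq:lindblad} with $\rho(0)=\proj{\psi_0}$. We set
\begin{align*}
\Rst(\psi_0)&=\{\psi_1\in\Sp\mid \mathcal{E}_\gamma(T;\psi_0,\psi_1)=0\text{ for all }T>0\},\\
\Rall(\psi_0)&=\{\psi_1\in\Sp\mid \textstyle\inf_{T>0}\mathcal{E}_\gamma(T;\psi_0,\psi_1)=0\}.
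\end{align*}
\end{definition}

For closed systems ($\gamma=0$) much is known. Duca and Nersesyan \cite{DN} discovered on the torus that, if the phases $e^{\pm it\varphi}$ can be produced in small time, then so can $e^{-i|\nabla\varphi|^2}$. Chambrion and Pozzoli \cite{CP} extended this to closed manifolds and obtained all phases for \eqref{eq:S2}, and in particular the transfer $Y^j_j\to Y^j_{-j}$. Beauchard and Pozzoli \cite{BP} went from phases to global small-time approximate controllability on $\mathbb{T}^d$ and $\R^d$. Parada \cite{Par} treated compact normal homogeneous spaces, the sphere included, and Buffe, Duca and Parada \cite{BDP} constructed suitable potentials on every closed connected manifold. Obstructions for other potentials are given in \cite{BCT,BBS}.

These results rest on a saturation property, which we use in the one-sided form of \cite{Par}. Let $\Hh_1={\rm span}_\R\{1,W_1,\dots,W_m\}$. Let $\Hh_\infty$ be the smallest convex cone that contains $\Hh_1$, and contains $-|\nabla\varphi|^2$ whenever it contains both $\varphi$ and $-\varphi$. We shall refer to two conditions, both satisfied by \eqref{eq:S2}.
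\begin{itemize}
\item[(S)] $\Hh_\infty$ is dense in $L^2(M,\R)$.
\item[(C)] Every non-constant $w\in\Hh_1$ satisfies $\nabla w\neq0$ almost everywhere.
\end{itemize}
Condition (C) is automatic for real analytic potentials.

Decoherence is the reason given in \cite{CP,BP} for studying small times. When $\sum_kL_k^*L_k$ is bounded the argument is sound: by Duhamel's formula the environment perturbs the state by $O(\gamma T)$, whatever the control. Reachable sets with bounded noise are studied in \cite{Alt} in finite dimension and in \cite{vE} in infinite dimension. Fast controls, however, drive the state through high energies, where unbounded $L_k$ are strong. We are not aware of an earlier description of reachable sets in this situation.

\subsection{Main results}
For $\psi\in\Sp$ define
$$\Oo_{1/2}(\psi)=\{e^{i\varphi}\psi\mid\varphi\in L^2(M,\R)\},\qquad \Oo_1(\psi)=\{e^{iw}\psi\mid w\in\Hh_1\}.$$
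The first set consists of the states with the same modulus as $\psi$. The second one is finite-dimensional, and consists of the states obtained from $\psi$ by one impulse of the controls, up to a constant phase.

\begin{theorem}\label{thm:main}
Let $(L_k)$ be non-degenerate of order $a$, let $\gamma>0$, and assume {\rm (S)}. If $a\geq 1$, assume also {\rm (C)}. Then, for every $\psi_0\in\Sp$,
$$\Rst(\psi_0)=\begin{cases}\Sp&\text{if }a<1/2,\\ \Oo_{1/2}(\psi_0)&\text{if }1/2\le a<1,\\ \Oo_1(\psi_0)&\text{if }a\ge1.\end{cases}$$
\end{theorem}

Global controllability therefore survives exactly when $a<1/2$. For $1/2\le a<1$ the phases found in \cite{CP} are the whole reachable set, and for $a\ge1$ saturation adds nothing to the impulses. The sets do not depend on $\gamma>0$. The obstructions come from the following estimates, which do not require (S).

\begin{theorem}\label{thm:lower}
Let $(L_k)$ be non-degenerate of order $a$, and let $s\in\{1/2,1\}$ with $s\le a$. If $s=1$, assume {\rm (C)}. Let $\psi_1\in\Sp$.
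\begin{itemize}
\item[(a)] Let $\rho_0$ be a density operator which is not the projector onto an element of $\Oo_s(\psi_1)$. There exist $c,T_0>0$ such that, for all $\gamma\in(0,1]$, $T\in(0,T_0]$ and all controls, the solutions starting from $\rho_0$ satisfy
$$\err(\rho(T),\psi_1)\ge c\min\{1,\gamma T^{1-a/s}\}.$$
\item[(b)] Suppose that $\Oo_s(\psi_1)$ contains no dark state. There exists $c>0$ such that, for all $\gamma\in(0,1]$, $T>0$, all initial states and all controls,
$$\err(\rho(T),\psi_1)\ge c\,\gamma\min\{1,T\}.$$
\end{itemize}
Under the hypotheses of both {\rm (a)} and {\rm (b)}, the error is at least $c'\gamma$ for every $T>0$ and every control, with $c'>0$ independent of $\gamma\in(0,1]$.
\end{theorem}

When $a>s$, part (a) is a speed limit: an error $\varepsilon<c$ needs a time at least $\min\{T_0,(c\gamma/\varepsilon)^{s/(a-s)}\}$, with no restriction on the size of the fields. It also shows that for $a\ge1/2$ a mixed state cannot be steered to a given pure state in arbitrarily small time. In the other direction we have the following.

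\begin{theorem}\label{thm:upper}
Let $(L_k)$ have order $a$. The following bounds hold for $T\in(0,1]$ and $\gamma>0$, with $C$ independent of $T$ and $\gamma$.
\begin{itemize}
\item[(a)] If $a<1$, {\rm (S)} holds, and $\psi_0,\psi_1\in\Sp$ have smooth positive moduli, then $\mathcal{E}_\gamma(T;\psi_0,\psi_1)\le C\gamma T^{1-2a}$.
\item[(b)] If $\psi_0\in\Sp$ is smooth, $w\in\Hh_1$ and $\psi_1=e^{-i|\nabla w|^2}\psi_0$, then $\mathcal{E}_\gamma(T;\psi_0,\psi_1)\le C(\gamma T^{1-a}+T^{1/2})$.
\end{itemize}
\end{theorem}

In particular, assume (S) and let $(L_k)$ be non-degenerate of order $a\in[1/2,1)$. For states with different smooth positive moduli, the optimal error is then comparable to $\min\{1,\gamma T^{1-2a}\}$, for $\gamma\le1$ and small $T$.

For the molecule we can also treat arbitrary times.

\begin{theorem}\label{thm:molecule}
System \eqref{eq:S2} satisfies {\rm (S)} and {\rm (C)}, and the families {\rm (D)}, {\rm (R)}, {\rm (F)} are non-degenerate of orders $a$, $1$, $1$. Hence Theorem \ref{thm:main} applies to them. Moreover, for $\gamma>0$ and $\psi_0\in\Sp$,
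$$\Rall(\psi_0)=\begin{cases}\Oo_{1/2}(\psi_0)\cup\Oo_{1/2}(Y^0_0)&\text{for {\rm (D)} with }1/2\le a<1,\\ \Oo_1(\psi_0)\cup\Oo_1(Y^0_0)&\text{for {\rm (D)} with }a\ge1,\\ \Oo_1(\psi_0)&\text{for {\rm (F)}}.\end{cases}$$
\end{theorem}

\begin{corollary}\label{cor:eigen}
Let $j\ge1$. For \eqref{eq:S2} with {\rm (D)}, one has $Y^j_{-j}\in\Rst(Y^j_j)$ if and only if $a<1$. For {\rm (D)} with $a\ge1$, and for {\rm (R)} and {\rm (F)}, there is $c>0$ such that $\mathcal{E}_\gamma(T;Y^j_j,Y^j_{-j})\ge c\gamma$ for all $T>0$ and $\gamma\in(0,1]$. For spontaneous emission one also has $\mathcal{E}_\gamma(T;Y^j_j,Y^j_{-j})\ge c\min\{1,\gamma T^{-1/2}\}$ for small $T$.
\end{corollary}

The thresholds can be guessed by scaling. Moving the density in time $T$ takes a momentum $T^{-1}$, creating a new phase takes a momentum $T^{-1/2}$, and a momentum $p$ costs $\gamma Tp^{2a}$. The difficulty is to exclude every other strategy. The environment can increase purity, so the state could lose coherence and recover it later. It may also have small components of huge energy which the environment hardly affects. We therefore make no estimate on the energy of $\rho$. Instead we propagate the \emph{target} backward in time with the no-jump dynamics, and show that this wave function must stay close to $\rho$ while spending almost no energy.

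\subsection{Structure of the paper}
Theorem \ref{thm:lower} is proved in Section \ref{sec:lower}. The controls are constructed in Section \ref{sec:saturation}, which completes the proofs of Theorems \ref{thm:main} and \ref{thm:upper}. Section \ref{sec:sphere} is devoted to the molecule. Appendix \ref{app:solutions} deals with the notion of solution. Appendix \ref{app:symbol} gives the criterion for non-degeneracy, and shows that this hypothesis cannot be dropped.

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
Let $r=\max\{2,2a\}$ and
$$G_u=-iH_u-\tfrac\gamma2Q,\qquad G_u^*=iH_u-\tfrac\gamma2Q,$$
both with domain $H^r$. The equation $\dot\psi=G_{u(t)}\psi$ is the no-jump evolution of the theory of quantum trajectories \cite{Dav,DCM}. Its propagator $\Kk_T(u)$ is a contraction of $L^2$. We call \emph{backward solution} a solution of
$$\dot\phi=-G^*_{u(t)}\phi,\qquad \phi(T)\in H^r .$$
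It is continuous in $H^r$, absolutely continuous in $L^2$, and $\phi(0)=\Kk_T(u)^*\phi(T)$. For every solution $\rho$ of \eqref{eq:lindblad} with the same control (see Appendix \ref{app:solutions}),
\begin{equation}\label{eq:duality}
\frac{d}{dt}\|\phi\|^2=\gamma q(\phi),\qquad \frac{d}{dt}\langle\phi,\rho\phi\rangle=\gamma\sum_k\langle L_k^*\phi,\rho L_k^*\phi\rangle .
\end{equation}
Where $\phi\ne0$ we put $\hat\phi=\phi/\|\phi\|$ and $F=\langle\hat\phi,\rho\hat\phi\rangle$. Then
\begin{equation}\label{eq:F}
\dot F=\gamma R(\hat\phi,\rho),\qquad R(\psi,\rho):=\sum_k\langle L_k^*\psi,\rho L_k^*\psi\rangle-\langle\psi,\rho\psi\rangle\, q(\psi).
\end{equation}
The control does not appear in this identity.

To compare densities, fix an integer $\ell\ge a+3$ and set, for $\psi,\psi'\in\Sp$,
$$d(\psi,\psi')=\sup\Big\{\Big|\int_M\chi\,(|\psi|^2-|\psi'|^2)\Big| : \chi\in C^\infty(M,\R),\ \|\chi\|_{C^\ell}\le1\Big\}.$$
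Then $d(\psi_n,\psi)\to0$ implies $|\psi_n|^2\to|\psi|^2$ weakly, and $d(\psi,\psi')\le2\|\psi-\psi'\|$. Since the potentials commute with $\chi$,
$$\frac{d}{dt}\langle\hat\phi,\chi\hat\phi\rangle=-i\langle\hat\phi,[\Delta,\chi]\hat\phi\rangle+\gamma\re\langle\chi\hat\phi,Q\hat\phi\rangle-\gamma q(\hat\phi)\langle\hat\phi,\chi\hat\phi\rangle .$$
The first-order operator $[\Delta,\chi]$ maps $H^{1/2}$ to $H^{-1/2}$, and $\chi$ is bounded on $H^a$, in both cases with norm $O(\|\chi\|_{C^\ell})$. Hence, if $\phi\neq0$ on $[t,T]$,
\begin{equation}\label{eq:motion}
d(\hat\phi(t),\hat\phi(T))\le C\int_t^T\big(\|\hat\phi\|_{H^{1/2}}^2+\gamma\|\hat\phi\|_{H^a}^2\big).
\end{equation}

The first lemma shows that $F$ decreases at a rate set by the energy of $\hat\phi$.

\begin{lemma}\label{lem:coercive}
Let $\psi\in\Sp\cap H^a$, $\rho\ge0$ and $\tr\rho\le1$. Then
\begin{equation}\label{eq:R1}
R(\psi,\rho)\le-\Var(\psi)+C_1\err(\rho,\psi)^{1/2}\|\psi\|_{H^a}^2,
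\end{equation}
where $C_1$ depends only on $(L_k)$. If $(L_k)$ is non-degenerate and $\psi_1\in\Sp$, there are $\delta,c_0,C_0>0$ such that
\begin{equation}\label{eq:R2}
R(\psi,\rho)\le-c_0\|\psi\|_{H^a}^2+C_0\quad\text{whenever } d(\psi,\psi_1)\le\delta\text{ and }\err(\rho,\psi)\le\delta .
\end{equation}
\end{lemma}

\begin{proof}
Put $\varepsilon=\err(\rho,\psi)$ and decompose $\rho$ along $\mathbb{C}\psi\oplus\psi^\perp$. The block on $\psi^\perp$ has trace at most $\varepsilon$. By positivity, the off-diagonal block has norm at most $\varepsilon^{1/2}$. Thus, in operator norm,
\begin{equation}\label{eq:close}
\big\|\rho-\proj{\psi}\big\|\le2\varepsilon^{1/2}.
\end{equation}
It follows that
$$R(\psi,\rho)\le\sum_k|\langle\psi,L_k\psi\rangle|^2+2\varepsilon^{1/2}\sum_k\|L_k^*\psi\|^2-q(\psi)+\varepsilon q(\psi).$$
The first and third terms add up to $-\Var(\psi)$, so \eqref{eq:order} gives \eqref{eq:R1}.

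Next, there are $\delta,c_0,C_0>0$ such that $\Var(\psi)\ge2c_0\|\psi\|^2_{H^a}-C_0$ when $d(\psi,\psi_1)\le\delta$. Otherwise we could find $\psi^{(n)}$ with $d(\psi^{(n)},\psi_1)\to0$ and $0\le\Var(\psi^{(n)})<n^{-1}\|\psi^{(n)}\|_{H^a}^2-n$, against non-degeneracy. Decreasing $\delta$ so that $C_1\delta^{1/2}\le c_0$, we obtain \eqref{eq:R2}.
\end{proof}

We shall use several times that, if $\varphi$ (real) and $b$ range over bounded subsets of $C^\infty(M)$, then
\begin{equation}\label{eq:osc}
\|e^{i\lambda\varphi}b\|_{H^\sigma}\le C_\sigma(1+|\lambda|)^\sigma,\qquad \lambda\in\R,\ \sigma\ge0 .
\end{equation}
This follows from the Leibniz rule for integer $\sigma$, and from interpolation in general. The second lemma says that a large impulse costs energy. For $w\in\Hh_1$ let $[w]=\|\nabla w\|_{L^\infty}$, which is a norm on the finite-dimensional space $\Hh_1/\R$.

\begin{lemma}\label{lem:kick}
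Assume {\rm (C)} and let $\psi_1\in\Sp$. There are $\delta_1,C>0$ such that, for $w\in\Hh_1$ and $\phi\in H^1$ with $\|\phi\|\le1$,
$$\|e^{-iw}\phi-\psi_1\|\le\delta_1\quad\Longrightarrow\quad[w]\le C(1+\|\phi\|_{H^1}).$$
Moreover, $\Oo_1(\psi_1)$ is closed in $L^2$.
\end{lemma}

\begin{proof}
By (C) there is $\mu>0$ such that $\int|\psi_1|^2|\nabla w|^2\ge\mu[w]^2$ on $\Hh_1$. Take $\delta_1=\mu/4$ and a smooth $\eta\in\Sp$ with $\|\eta-\psi_1\|\le\delta_1$. Put $\xi=e^{-iw}\phi$. Pairing $\nabla\phi=e^{iw}(\nabla\xi+i\xi\nabla w)$ with $e^{iw}\eta\nabla w$ gives
$$i\int_M\bar\eta\,\xi\,|\nabla w|^2=\langle e^{iw}\eta\nabla w,\nabla\phi\rangle+\langle\dv(\eta\nabla w),\xi\rangle .$$
The right-hand side is bounded by $C[w](\|\phi\|_{H^1}+1)$. Since $\|\bar\eta\xi-|\psi_1|^2\|_{L^1}\le2\delta_1$, the left-hand side has modulus at least $\mu[w]^2/2$. This proves the inequality.

If $e^{iw_n}\psi_1\to\psi$, we apply it to a smooth $\phi\in\Sp$ with $\|\phi-\psi\|<\delta_1$, and find that $[w_n]$ is bounded. A subsequence of $w_n$ then converges modulo constants in $2\pi\mathbb{Z}$, so $\psi\in\Oo_1(\psi_1)$.
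\end{proof}

Both parts of Theorem \ref{thm:lower} follow from the next statement.

\begin{proposition}\label{prop:key}
Let $(L_k)$, $s$ and $\psi_1$ be as in Theorem \ref{thm:lower}. Let $\gamma_n\in(0,1]$, $T_n\to0$, and $0<\theta_n\le\min\{1,\gamma_nT_n^{1-a/s}\}$. Let $\rho_n$ be solutions on $[0,T_n]$, with rates $\gamma_n$ and arbitrary controls $u_n$ and initial data, such that $\err(\rho_n(T_n),\psi_1)=o(\theta_n)$. Then, for large $n$, there are nowhere zero backward solutions $\phi_n:[0,T_n]\to H^r$ with the following properties.
\begin{itemize}
\item[(i)] $\sup_t\err(\rho_n(t),\hat\phi_n(t))\to0$.
\item[(ii)] $\gamma_n\int_0^{T_n}\|\hat\phi_n\|_{H^a}^2\le o(\theta_n)+C\gamma_nT_n$ and $\gamma_n\int_0^{T_n}\Var(\hat\phi_n)=o(\theta_n+\gamma_nT_n)$.
\item[(iii)] If $t_n\in[0,T_n]$, $|\alpha_n|=1$ and $\alpha_n\hat\phi_n(t_n)\to\psi$ in $L^2$ along a subsequence, then $\psi\in\Oo_s(\psi_1)$.
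\end{itemize}
\end{proposition}

\begin{proof}
Choose smooth $\eta_n\in\Sp$ with $\|\eta_n-\psi_1\|\le\theta_n/n$, so that $\varepsilon_n:=\err(\rho_n(T_n),\eta_n)=o(\theta_n)$. Let $\phi_n$ be the backward solution with $\phi_n(T_n)=\eta_n$, and let $F_n=\langle\hat\phi_n,\rho_n\hat\phi_n\rangle$. By \eqref{eq:duality}, $\|\phi_n(t)\|\le1$.

\emph{Step 1: a continuity argument from the final time.} Let $I_n\subset[0,T_n]$ be the largest interval ending at $T_n$ on which
\begin{equation}\label{eq:boot}
\|\phi_n\|\ge\tfrac12,\qquad d(\hat\phi_n,\psi_1)\le\delta,\qquad 1-F_n\le\delta .
\end{equation}
It is non-empty for large $n$. Integrating \eqref{eq:F} and using \eqref{eq:R2}, we get for $t\in I_n$
\begin{equation}\label{eq:budget}
1-F_n(t)+c_0\gamma_n\int_t^{T_n}\|\hat\phi_n\|_{H^a}^2\le\varepsilon_n+C_0\gamma_nT_n .
\end{equation}
Set $E_n=\int_{I_n}\|\hat\phi_n\|_{H^a}^2$. Then $\gamma_nE_n\to0$, and
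$$c_0T_n^{a/s-1}E_n\le\varepsilon_n/\theta_n+C_0T_n^{a/s}\to0 .$$
By interpolation, $\|\hat\phi_n\|_{H^s}\le\|\hat\phi_n\|_{H^a}^{s/a}$, so H\"older's inequality gives $\int_{I_n}\|\hat\phi_n\|_{H^s}^2\le(T_n^{a/s-1}E_n)^{s/a}$. Therefore
\begin{equation}\label{eq:small}
\int_{I_n}\big(\|\hat\phi_n\|_{H^s}^2+\gamma_n\|\hat\phi_n\|_{H^a}^2\big)\to0 .
\end{equation}
We conclude that, uniformly on $I_n$:
\begin{itemize}
\item $\log\|\phi_n(t)\|^2=-\gamma_n\int_t^{T_n}q(\hat\phi_n)\to0$, by \eqref{eq:duality};
\item $d(\hat\phi_n(t),\psi_1)\to0$, by \eqref{eq:motion}, \eqref{eq:small} and $s\ge1/2$;
\item $F_n(t)\to1$, by \eqref{eq:budget}.
\end{itemize}
For large $n$ the three inequalities \eqref{eq:boot} are thus strict on $I_n$, and by continuity $I_n=[0,T_n]$. This proves (i), the first half of (ii), and (iii) for $s=1/2$. Integrating \eqref{eq:F} once more, now with \eqref{eq:R1} and (i), gives
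$$\gamma_n\int_0^{T_n}\Var(\hat\phi_n)\le\varepsilon_n+o(1)\gamma_nE_n,$$
which is the second half of (ii).

\emph{Step 2: proof of {\rm (iii)} for $s=1$.} We remove the control by setting
$$w_n(t)=\sum_{j=1}^m\Big(\int_t^{T_n}u_{n,j}\Big)W_j,\qquad \xi_n=e^{-iw_n}\phi_n .$$
Fix $\nu\in(0,\delta_1/2)$ and a smooth $\eta\in\Sp$ with $\|\eta-\psi_1\|\le\nu$. With $\zeta_n=e^{iw_n}\eta$, we have
$$\frac{d}{dt}\langle\eta,\xi_n\rangle=-i\langle\nabla\zeta_n,\nabla\phi_n\rangle-i\langle\zeta_n,V\phi_n\rangle+\frac{\gamma_n}2\langle\zeta_n,Q\phi_n\rangle .$$
Let $J_n\subset[0,T_n]$ be the largest interval ending at $T_n$ on which $\|\xi_n-\psi_1\|\le\delta_1$. On $J_n$, Lemma \ref{lem:kick}, \eqref{eq:osc} and interpolation give
$$\|\zeta_n\|_{H^1}\le C_\eta(1+\|\phi_n\|_{H^1}),\qquad \|\zeta_n\|_{H^a}\le C_\eta(1+\|\phi_n\|_{H^1})^a\le C'_\eta(1+\|\phi_n\|_{H^a}).$$
Hence
$$\Big|\frac{d}{dt}\langle\eta,\xi_n\rangle\Big|\le C''_\eta\big(1+\|\phi_n\|_{H^1}^2+\gamma_n\|\phi_n\|_{H^a}^2\big).$$
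The integral of the right-hand side tends to zero by \eqref{eq:small}, so $\langle\eta,\xi_n(t)\rangle\to\langle\eta,\psi_1\rangle$ uniformly on $J_n$. Since $\|\xi_n\|\le1$,
$$\|\xi_n(t)-\eta\|^2\le2-2\re\langle\eta,\xi_n(t)\rangle\le\nu^2+o(1),$$
and so $\sup_{J_n}\|\xi_n-\psi_1\|\le2\nu+o(1)$. As $2\nu<\delta_1$, we have $J_n=[0,T_n]$ for large $n$. As $\nu$ is arbitrary, $\xi_n\to\psi_1$ uniformly on $[0,T_n]$. Thus $\|\hat\phi_n(t_n)-e^{iw_n(t_n)}\psi_1\|\to0$, and (iii) follows because $\Oo_1(\psi_1)$ is closed and stable under constant phases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) If the claim fails, there are sequences as in Proposition \ref{prop:key}, with $\rho_n(0)=\rho_0$ and $\theta_n=\min\{1,\gamma_nT_n^{1-a/s}\}$. By (i) and \eqref{eq:close}, $\proj{\hat\phi_n(0)}\to\rho_0$ in operator norm. Hence $\rho_0=\proj{\psi_0}$ for some $\psi_0\in\Sp$, and $\alpha_n\hat\phi_n(0)\to\psi_0$ for suitable phases $\alpha_n$. By (iii), $\psi_0\in\Oo_s(\psi_1)$, a contradiction.

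(b) If the claim fails, there are solutions on intervals $[0,T_n']$, with rates $\gamma_n\in(0,1]$, whose final errors are at most $n^{-2}\gamma_n\min\{1,T'_n\}$. We keep only the last part of each interval, of length $T_n=n^{-1}\min\{1,T_n'\}$, and apply Proposition \ref{prop:key} to it with $\theta_n=\gamma_nT_n$. By (ii), the time average of $\|\hat\phi_n\|^2_{H^a}$ is bounded and that of $\Var(\hat\phi_n)$ tends to zero. Chebyshev's inequality then provides times $t_n$ such that $\hat\phi_n(t_n)$ is bounded in $H^a$ and $\Var(\hat\phi_n(t_n))\to0$.

A subsequence of $\hat\phi_n(t_n)$ converges weakly in $H^a$, and strongly in $L^2$, to some $\psi\in\Sp$. For each $k$ we have $(L_k-\lambda_{k,n})\hat\phi_n(t_n)\to0$ with bounded scalars $\lambda_{k,n}$, so $\psi$ is a dark state. By (iii) it belongs to $\Oo_s(\psi_1)$, a contradiction.

For the last assertion we may assume $T_0\le1$, and we use (a) for $T\le T_0$ and (b) for $T>T_0$.
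\end{proof}

\section{Small-time control in saturation spaces}\label{sec:saturation}
The second identity in \eqref{eq:duality} implies that every solution satisfies
\begin{equation}\label{eq:domination}
\rho(T)\ge\Kk_T(u)\rho(0)\Kk_T(u)^* .
\end{equation}
For $\rho(0)=\proj{\psi_0}$ and any $\theta\in\R$, this gives
\begin{equation}\label{eq:errK}
\err(\rho(T),\psi_1)\le1-|\langle\psi_1,\Kk_T(u)\psi_0\rangle|^2\le2\big(1-\re\langle e^{i\theta}\psi_1,\Kk_T(u)\psi_0\rangle\big).
\end{equation}
It is therefore enough to control the no-jump equation. We do it by following explicit smooth paths, at a cost given by the next lemma.

\begin{lemma}\label{lem:track}
Let $\eta$ be smooth on $[0,T]\times M$ with $\|\eta(t)\|=1$, and let $\Phi:[0,T]\to L^\infty(M,\R)$ be piecewise constant. Let $\dot\psi=(G_0-i\Phi(t))\psi$ with $\psi(0)=\eta(0)$. Then
$$\tfrac12\|\psi(T)-\eta(T)\|^2\le1-\re\langle\eta(T),\psi(T)\rangle\le\frac\gamma2\int_0^Tq(\eta)+4\int_0^T\|\dot\eta+i(H_0+\Phi)\eta\| .$$
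\end{lemma}

\begin{proof}
Put $e=\psi-\eta$, $f=\dot\eta+i(H_0+\Phi)\eta$ and $D=\|e\|^2+\frac12(1-\|\psi\|^2)$. Since $\|\psi\|\le1$, the quantity
$$1-\re\langle\eta,\psi\rangle=\tfrac12\|e\|^2+\tfrac12(1-\|\psi\|^2)$$
lies between $\frac12\|e\|^2$ and $D$. We have $D(0)=0$ and $\dot e=-i(H_0+\Phi)e-\frac\gamma2Q\psi-f$. Hence
$$\dot D=-\frac\gamma2q(\psi)+\gamma\re\langle\eta,Q\psi\rangle-2\re\langle e,f\rangle\le\frac\gamma2q(\eta)+4\|f\| .\qedhere$$
\end{proof}

Adapting a notion of \cite{BP}, we call a unitary operator $U$ \emph{free} if, for all $\psi\in L^2$ and $\varepsilon>0$, there are $\theta\in\R$ and a piecewise constant control of duration $T<\varepsilon$ such that $\|\Kk_T(u)\psi-e^{i\theta}U\psi\|<\varepsilon$. The propagators are contractions, which has three consequences.
\begin{itemize}
\item It suffices to check this property on smooth $\psi\in\Sp$.
\item Products and unitary strong limits of free operators are free.
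\item A finite product of free operators and of propagators $\Kk_{t_i}(0)$ can be approximated on a given vector, up to a constant phase, in time less than $\sum_i t_i+\varepsilon$.
\end{itemize}

\begin{proposition}\label{prop:phases}
For every order $a$ and every $w\in\Hh_1$, the operator $e^{iw}$ is free. If $a<1$ and {\rm (S)} holds, then $e^{i\varphi}$ is free for every $\varphi\in L^2(M,\R)$.
\end{proposition}

\begin{proof}
Let $\psi_0\in\Sp$ be smooth and $w=\sum_jv_jW_j$. We apply Lemma \ref{lem:track} on $[0,\tau]$ with $\Phi=-w/\tau$ and $\eta(t)=e^{itw/\tau}\psi_0$. Both integrands are bounded as $\tau\to0$, so $\Kk_\tau(-v/\tau)\psi_0\to e^{iw}\psi_0$. Constant phases are free by definition.

Now let $\varphi\in C^\infty(M,\R)$. Following the conjugation of \cite{DN,CP}, we take $\Phi=0$ and
$$\eta(t)=e^{i\tau^{-1/2}\varphi}\,e^{-it|\nabla\varphi|^2/\tau}\,\psi_0,\qquad 0\le t\le\tau\le1 .$$
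The terms of size $\tau^{-1}$ cancel in $\dot\eta+iH_0\eta$, whose norm is thus $O(\tau^{-1/2})$. By \eqref{eq:osc}, $q(\eta)=O(\tau^{-a})$. Lemma \ref{lem:track} gives
\begin{equation}\label{eq:limit}
1-\re\Big\langle e^{-i|\nabla\varphi|^2}\psi_0,\;e^{-i\tau^{-1/2}\varphi}\,\Kk_\tau(0)\,e^{i\tau^{-1/2}\varphi}\psi_0\Big\rangle\le C(\gamma\tau^{1-a}+\tau^{1/2}).
\end{equation}
Let $\mathcal{F}$ be the set of $\varphi\in C^\infty(M,\R)$ such that $e^{it\varphi}$ is free for all $t\ge0$. It is a convex cone containing $\Hh_1$. If $a<1$ and $\pm\varphi\in\mathcal{F}$, then \eqref{eq:limit}, applied to $\sqrt t\,\varphi$ with $\tau\to0$, shows that $-|\nabla\varphi|^2\in\mathcal{F}$. Hence $\Hh_\infty\subset\mathcal{F}$. By (S), every $\varphi\in L^2(M,\R)$ is an almost everywhere limit of functions $\varphi_n\in\mathcal{F}$, and then $e^{i\varphi_n}\to e^{i\varphi}$ strongly.
\end{proof}

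To move the density we transport it along a gradient field, as in \cite{BP}. We use Moser's interpolation \cite{Mos} together with the Madelung equations \cite{Mad}. This gives a single explicit path, whose cost can be computed.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Part (b) follows from \eqref{eq:errK} and \eqref{eq:limit} with $\varphi=w$ and $\tau=T/2$, since the two conjugating phases are free.

For (a), let $\tau=T/2$ and $p_\sigma=(1-\sigma)|\psi_0|^2+\sigma|\psi_1|^2$ for $\sigma\in[0,1]$. Since $M$ is connected and $\partial_\sigma p_\sigma$ has mean zero, the elliptic equation
$$\partial_\sigma p_\sigma+2\dv(p_\sigma\nabla S_\sigma)=0$$
has a unique real solution $S_\sigma$ of mean zero, which is smooth on $[0,1]\times M$. With $\sigma=t/\tau$, set
$$\eta(t)=\sqrt{p_\sigma}\,e^{iS_\sigma/\tau},\qquad \Psi(t)=\frac{\Delta\sqrt{p_\sigma}}{\sqrt{p_\sigma}}-\frac{\partial_\sigma S_\sigma+|\nabla S_\sigma|^2}{\tau^2}.$$
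A direct computation gives $i\dot\eta=(-\Delta+\Psi)\eta$, and \eqref{eq:osc} gives $q(\eta)\le C\tau^{-2a}$. Given $\varepsilon>0$, choose a piecewise constant $\Phi$ with $\int_0^\tau\|\Phi(t)+V-\Psi(t)\|_{L^\infty}dt\le\varepsilon$. By Lemma \ref{lem:track}, the corresponding solution satisfies
$$1-\re\langle\eta(\tau),\psi(\tau)\rangle\le C\gamma\tau^{1-2a}+4\varepsilon .$$
On an interval of length $h$ where $\Phi$ is constant, Trotter's formula for the bounded perturbation $-i\Phi$ \cite[Section III.5]{EN} reads
$$e^{h(G_0-i\Phi)}=\lim_{n\to\infty}\big(e^{-ih\Phi/n}\,\Kk_{h/n}(0)\big)^n\quad\text{strongly}.$$
All the phases here are free by Proposition \ref{prop:phases}. So are the phases that map $\psi_0$ to $\eta(0)$ and $\eta(\tau)$ to $\psi_1$. The whole evolution can therefore be approximated as closely as we wish in time less than $T$. We conclude by \eqref{eq:errK}, letting $\varepsilon\to0$.
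\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Multiplying the $L_k$ by $\sqrt\gamma$, we may assume $\gamma=1$. By Proposition \ref{prop:phases} and \eqref{eq:errK}, $\Rst(\psi_0)$ contains $\Oo_1(\psi_0)$ for every $a$, and contains $\Oo_{1/2}(\psi_0)$ for $a<1$. The opposite inclusions, for $a\ge1$ and $a\ge1/2$ respectively, follow from Theorem \ref{thm:lower}(a), because $T^{1-a/s}\ge1$ for $T\le1$.

Let $a<1/2$. Then $T^{1-2a}\to0$ as $T\to0$. The previous proof thus shows that $\Kk_T(u)\psi_0$ can be made arbitrarily close to $\psi_1$, up to a constant phase and in arbitrarily small time, when both states have smooth positive moduli. Such states are dense in $\Sp$ and $\Kk_T(u)$ is a contraction, so the same holds for all $\psi_0,\psi_1\in\Sp$.
\end{proof}

\section{Example: the 2-dimensional sphere}\label{sec:sphere}
We now check the hypotheses for the molecule.

\begin{lemma}\label{lem:sphere}
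System \eqref{eq:S2} satisfies {\rm (S)} and {\rm (C)}.
\end{lemma}

\begin{proof}
Condition (C) is clear. Condition (S) is known \cite{CP,Par}, and we include a short argument. Let $\mathbb{P}_n$ be the space of real polynomials of degree at most $n$ restricted to $S^2$, so that $\mathbb{P}_1=\Hh_1$. Suppose that $\mathbb{P}_n\subset\Hh_\infty$. For an $L^2$-orthonormal basis $(e_i)$ of $\mathbb{P}_n$, the function $\sum_i|\nabla e_i|^2$ is rotation invariant, hence equal to a constant $c_n$. As observed in \cite[Lemma 3.1]{Par}, it follows that
$$|\nabla e_1|^2=c_n-\sum_{i\ge2}|\nabla e_i|^2\in\Hh_\infty .$$
Since $e_1$ is an arbitrary unit vector, $\pm|\nabla f|^2\in\Hh_\infty$ for all $f\in\mathbb{P}_n$. By polarization, $\pm g(\nabla f,\nabla x_k)\in\Hh_\infty$. If $f$ is homogeneous of degree $n$, then $g(\nabla f,\nabla x_k)=\partial_{x_k}f-nx_kf$. Therefore $\mathbb{P}_{n+1}\subset\Hh_\infty$, and by induction $\Hh_\infty$ contains all polynomials.
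\end{proof}

\begin{lemma}\label{lem:families}
The families {\rm (D)}, {\rm (R)}, {\rm (F)} are non-degenerate, of orders $a$, $1$, $1$. The dark states of {\rm (D)} and {\rm (R)} are the constant functions in $\Sp$, and {\rm (F)} has none.
\end{lemma}

\begin{proof}
Identify $T^*S^2$ with $\{(x,\xi)\in S^2\times\R^3\mid x\cdot\xi=0\}$. The principal symbols of (R) and (F) are $x\times\xi$ and $i\kappa\xi$. They do not vanish for $\xi\ne0$. If one of them equals $\lambda\ne0$, then $\lambda\cdot x=0$, which confines $x$ to a null set. So Proposition \ref{prop:symbol} applies.

Suppose that $L_k\psi=\lambda_k\psi$ for $k=1,2,3$. For (R) we have $\sum_k x_kL_k=0$, so $(\lambda\cdot x)\psi=0$. This forces $\lambda=0$, and then $\psi$ is constant. For (F) we have $\sum_k x_kL_k=1$, so $(\lambda\cdot x-1)\psi=0$, and $\psi=0$.

For (D), each $x_k$ couples the level $j$ only to the levels $j\pm1$. By Schur's lemma, $\sum_kP_jx_kP_{j\pm1}x_kP_j=c_j^\pm P_j$ for some scalars $c_j^\pm$. We have $c_0^-=0$, $c_j^++c_j^-=1$ and, taking traces, $(2j+1)c_j^-=(2j-1)c^+_{j-1}$. Hence $c_j^-=j/(2j+1)$ and $c_j^+=(j+1)/(2j+1)$. This gives \eqref{eq:order} and
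$$Q=\sum_{j\ge1}\Gamma_jP_j,\qquad\Gamma_j=\frac{j^{2a+1}}{2j+1}.$$
Being a function of $(1/4-\Delta)^{1/2}$ given by an elliptic symbol of order $2a$, $Q$ is an elliptic pseudodifferential operator of that order \cite[Chapter XII]{Tay}.

Let $\psi\in\Sp\cap H^a$ and $p_j=\|P_j\psi\|^2$. By the Cauchy--Schwarz inequality, $\sum_k|\langle\psi,L_{k,j}\psi\rangle|^2\le p_{j-1}\Gamma_jp_j$, and so
$$\Var(\psi)\ge\sum_{j\ge1}\Gamma_jp_j(1-p_{j-1}).$$
At most one index $i$ has $p_i>1/2$. Therefore $\Var(\psi)\geq\frac12\sum_j\Gamma_jp_j$, where the term $j=i+1$ is omitted if such an index exists. The omitted term is at most $C\Gamma_ip_i$ if $i\ge1$, and at most $\Gamma_1$ if $i=0$. Thus $\Var(\psi)\ge c\,q(\psi)-C\ge c'\|\psi\|_{H^a}^2-C'$, which proves non-degeneracy. Finally $L_{k,j}^2=0$, so the dark states are the unit vectors of $\ker Q$, that is, the constants.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:molecule}]
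Only $\Rall(\psi_0)$ remains to be determined, and we may assume $\gamma=1$. Let $s=1/2$ if $a<1$ and $s=1$ otherwise. By the last assertion of Theorem \ref{thm:lower}, if $\psi_1\in\Rall(\psi_0)$ then $\Oo_s(\psi_1)$ contains $\psi_0$ or a dark state. With Lemma \ref{lem:families}, this gives the inclusions from left to right. Theorem \ref{thm:main} gives $\Oo_s(\psi_0)\subset\Rall(\psi_0)$.

It remains to reach $\Oo_s(Y^0_0)$ in case (D). Take $u=0$ on $[0,\infty)$. Testing \eqref{eq:weak} with the spherical harmonics, we see that the populations $p_j=\tr(P_j\rho)$ satisfy
$$\frac{d}{dt}(p_0+\dots+p_n)=\Gamma_{n+1}p_{n+1},\qquad n\ge0 .$$
So these sums are non-decreasing, and $p_j$ is integrable on $[0,\infty)$ for $j\ge1$. It follows that $\lim_{t\to\infty}p_0(t)\ge(p_0+\dots+p_n)(0)$ for every $n$, that is, $\rho(t)\to\proj{Y^0_0}$. After waiting long enough we apply a free phase, and conclude by \eqref{eq:domination}.
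\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:eigen}]
The states $Y^j_j$ and $Y^j_{-j}$ have the same modulus, which is not constant. Their ratio is a constant times $e^{2ij\alpha}$, where $\alpha$ is the longitude, and this function has no continuous extension to the poles. Hence $Y^j_j\in\Oo_{1/2}(Y^j_{-j})\setminus\Oo_1(Y^j_{-j})$, and $\Oo_1(Y^j_{-j})$ contains no dark state. We apply Theorem \ref{thm:main}, and Theorem \ref{thm:lower} with $s=1$.
\end{proof}

\section{Conclusion}
For non-degenerate Lindblad operators, the growth of the decoherence rate with the energy $E$ decides whether speed protects a quantum control. Under (S) and (C), a rate $E^a$ leaves global small-time controllability intact for $a<1/2$, leaves only the phases for $1/2\le a<1$, and leaves only the impulses for $a\ge1$. For a molecule subject to spontaneous emission, changing the orientation density in a small time $T$ costs an error at least $c\min\{1,\gamma T^{-2}\}$ with respect to a pure target. Beyond a certain speed, a faster control is worse.

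These are statements about equation \eqref{eq:lindblad}, in which the environment is Markovian and does not depend on the control. That description has its own limits in very strong fields. We have treated pure targets only, and our constants come from compactness arguments and are not explicit. The mixed states reachable in small time, and the exact limit of the optimal error as $T\to0$, remain to be determined.

\appendix
\section{Weak solutions}\label{app:solutions}
The operator $i\Delta-\frac\gamma2Q$ is elliptic of order $r=\max\{2,2a\}$. (For $a=1$, note that the symbol of $Q$ is real up to lower order terms.) Hence $G_0$, with domain $H^r$, is closed, and its adjoint is $G_0^*$ with the same domain. Both are dissipative, so they generate contraction semigroups on $L^2$, which restrict to strongly continuous semigroups on $H^r$. The same holds after adding a bounded real potential to $H_0$. The $W_j$ are bounded on $L^2$ and on $H^r$. Picard iteration therefore gives, for $u\in L^1$, the propagator $\Kk_T(u)$ and the backward solutions, with the regularity stated in Section \ref{sec:lower}.

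A \emph{solution} of \eqref{eq:lindblad} is a weakly continuous family of operators $\rho(t)\ge0$ with $\tr\rho(t)\le1$ such that, for every $\phi\in H^r$, the function $\langle\phi,\rho(t)\phi\rangle$ is absolutely continuous and
\begin{equation}\label{eq:weak}
\frac{d}{dt}\langle\phi,\rho\phi\rangle=2\re\langle G_{u(t)}^*\phi,\rho\phi\rangle+\gamma\sum_k\langle L_k^*\phi,\rho L_k^*\phi\rangle .
\end{equation}
Neither uniqueness nor conservation of the trace is used in this paper.

Solutions exist for all times. Let $\Pi_n$ be the projector onto the first $n$ eigenfunctions of $\Delta$, and solve the finite-dimensional equation
$$\dot\rho_n=\Pi_n\Big(G_u\rho_n+\rho_nG_u^*+\gamma\sum_kL_k\rho_nL_k^*\Big)\Pi_n,\qquad\rho_n(0)=\Pi_n\rho_0\Pi_n .$$
It preserves positivity. It does not increase the trace, because $\sum_k\|\Pi_nL_k\psi\|^2\le q(\psi)$. The matrix elements of $\rho_n$ are equicontinuous in time, so a subsequence converges in the weak operator topology, locally uniformly in time. By \eqref{eq:order} and dominated convergence, the limit satisfies the integrated form of \eqref{eq:weak} for finite combinations of eigenfunctions, and then on $H^r$ by density.

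Finally, let $\phi(t)$ be continuous in $H^r$ and absolutely continuous in $L^2$. On each interval of a partition, split the increment of $\langle\phi,\rho\phi\rangle$ into one where only $\rho$ varies and one where only $\phi$ varies. The right-hand side of \eqref{eq:weak} is a quadratic form on $H^r$ of norm $O(1+|u(t)|)$. Letting the mesh go to zero, we thus obtain \eqref{eq:weak} with the additional term $2\re\langle\dot\phi,\rho\phi\rangle$. For a backward solution this term cancels the first one, which gives \eqref{eq:duality}.

\section{Non-degeneracy in terms of symbols}\label{app:symbol}

\begin{proposition}\label{prop:symbol}
Let $L_1,\dots,L_N$ be classical pseudodifferential operators of order $a>0$ on $M$, and let $\sigma=(\sigma_1,\dots,\sigma_N)$ be the vector of their principal symbols. Suppose that $\sigma(x,\xi)\ne0$ for $\xi\ne0$ and that, for each $\lambda\in\mathbb{C}^N\setminus\{0\}$, the set
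$$Z_\lambda=\{x\in M\mid\sigma(x,\xi)=\lambda\text{ for some }\xi\neq0\}$$
has measure zero. Then $(L_k)$ is non-degenerate of order $a$.
\end{proposition}

For instance, on any $M$ one can take $L_k=\Theta_k(x)(1-\Delta)^{a/2}$, where $\Theta$ is a smooth injective map from $M$ to the unit sphere of $\R^N$.

\begin{proof}
The family clearly has order $a$. Suppose that a sequence $\psi_n$ as in Definition \ref{def:order} satisfies $\Var(\psi_n)=o(\|\psi_n\|_{H^a}^2)$, and put $h=h_n=\|\psi_n\|_{H^a}^{-1/a}\to0$. Along a subsequence, $h^a\langle\psi_n,L_k\psi_n\rangle$ converges to some $\lambda_k$, and
\begin{equation}\label{eq:quasi}
\|(h^aL_k-\lambda_k)\psi_n\|\to0,\qquad k=1,\dots,N .
\end{equation}
By the ellipticity of $Q$, $|\lambda|^2=\lim h^{2a}q(\psi_n)>0$.

Let $\mu$ be a semiclassical measure of $(\psi_n)$ at the scale $h$ \cite[Chapter 5]{Zw}. Since $h^a\|\psi_n\|_{H^a}=1$, no mass escapes to infinity in the fibres. So $\mu$ is a probability measure on $T^*M$, and its projection on $M$ is the weak limit of $|\psi_n|^2$.

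Let $\Pi$ be the spectral projector of $h(1-\Delta)^{1/2}$ on $[0,\delta]$. Then $\|\Pi h^aL_k\|=\|h^aL_k^*\Pi\|\le C\delta^a$, and \eqref{eq:quasi} gives $\limsup_n\|\Pi\psi_n\|\le C\delta^a/|\lambda|$. Letting $\delta\to0$, we see that $\mu$ does not charge the zero section.

For $b\in C_c^\infty(T^*M\setminus0)$ we have ${\rm Op}_h(b)h^aL_k={\rm Op}_h(b\sigma_k)+O(h)$ in operator norm. Hence \eqref{eq:quasi} yields $\int b\,(\sigma_k-\lambda_k)\,d\mu=0$ for all $k$. Thus $\mu$ is carried by $\{\sigma=\lambda\}$, and the limit of $|\psi_n|^2$ is carried by the null set $Z_\lambda$. This contradicts its absolute continuity.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} is false without non-degeneracy. On the circle, take $V=0$ and the potentials $\cos x$, $\sin x$, which satisfy (S) \cite{DN}. Take the single operator $L=(1-\partial_x^2)^{a/2}$ with $1/2\le a<1$. As $L$ is symmetric, replacing it by $L-n^a$ does not change \eqref{eq:weak}. For a trigonometric polynomial $\psi_0\in\Sp$, let
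$$\eta(t,x)=e^{inx-in^2t}\psi_0(x-2nt).$$
Both $\|(L-n^a)\eta\|$ and $\|\dot\eta+iH_0\eta\|$ are bounded as $n\to\infty$. We apply Lemma \ref{lem:track} to $L-n^a$ for a time $y/(2n)$, with $y>0$. The phases $e^{\pm inx}$ are free by Proposition \ref{prop:phases}. We obtain $\psi_0(\cdot-y)\in\Rst(\psi_0)$, although the two moduli differ in general.
\end{remark}

\end{document}
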